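# How many clusters can noise augmentation create?

Claude

*Autonomous unpublished manuscript*

## Abstract

Noisy copies of the data are often added to a clustering task in the expectation that the solution will stay the same. We ask how many clusters this step can create in exemplar-based convex clustering, where the objective itself chooses the number of clusters. Without noise, $n$ points never need more than $n$ clusters. With Gaussian noise no wider than the clustering kernel, we show that the number of clusters is bounded over all bandwidths if and only if the data are collinear. Collinear data give at most $2n$ clusters. Every data set of affine dimension $r\ge2$ gives at least $c(\sigma/\log^4\sigma)^{r-1}$ clusters when the noise matches a large bandwidth $\sigma$. This holds for all proportions of noisy data outside a discrete set, and a weaker polynomial bound holds on that set. We also find the location and total weight of the new clusters.

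## 1. Introduction

Data transformations are a standard ingredient of self-supervised clustering. Kumar et al. (2020) study the sum of a clustering loss on the original data and the same loss on transformed data. They argue that a transform which preserves cluster membership leaves the optimum unchanged, and they then compare convergence rates. Their convex experiment adds Gaussian noise to the data and uses the objective of Lashkari and Golland (2007).

This objective needs no prescribed number of clusters, since the clusters are the exemplars that receive positive weight. It is therefore natural to ask whether the original data limit the number of clusters after augmentation.

They do not, even for three points. Take a triangle, a wide kernel of bandwidth $\sigma$, and noise as wide as the kernel. The originals alone give one cluster, so there is no membership for the noise to change. The noisy copies alone give three clusters, at the vertices. The two together give at least $\sigma^{1-o(1)}$ clusters for almost every mixing proportion. Our contributions are:

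- A bound of $2n$ clusters for collinear data, at every bandwidth and every noise level up to the bandwidth.
- A polynomial lower bound for every non-collinear data set, whose exponent grows with the affine dimension.
- The location and total weight of the new clusters, in terms of the moment generating function of the data.
- A transfer of the lower bounds to large finite samples, with centroids restricted to sample points.

## 2. Related Work

Lashkari and Golland (2007) restrict the nonparametric maximum likelihood estimator of a mixture to atoms at the data points. Lindsay (1983) shows that the unrestricted problem has a solution with at most $n$ atoms. Soloff et al. (2025) show that the atoms lie in the convex hull of the data for isotropic Gaussian kernels. Wang (2026a,b) proves that every solution has finite support and that it is unique for almost every data set. These results give no bound on the count as the number of noisy copies grows.

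Polyanskiy and Wu (2020) bound the number of atoms on the line by the squared range of the sample. Polyanskiy and Sellke (2025) show that the range alone is not enough in higher dimensions, using examples with a growing number of data points. Han et al. (2026) constrain the atoms to a cube and prove that samples from a finite Gaussian mixture give $O_{\mathbb P}(1)$ atoms. In our setting the underlying data set is fixed and arbitrary. The noisy copies follow a finite Gaussian mixture exactly, and keeping the originals makes the count diverge without any sampling error. We know of no earlier result of this kind.

Rose (1994) studies discreteness of the optimum in the equivalent rate–distortion problem. Dytso et al. (2020) count the atoms of capacity-achieving distributions through sign changes, and our collinear bound uses that method. Ma et al. (2024) bound approximation by finite mixtures through low-rank moment matrices, and our final counting step is a version of their argument.

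We borrow three further ideas. Wang (2026a) combines curve selection with the theorem of Ax (1971), an approach extended by Améndola and Rodriguez (2026). Sadowsky and Bucklew (1990) cover a rare set by half-spaces at dominating points. Neishtadt (1984) obtains exponentially small errors by iterating on shrinking complex domains.

## 3. Background and Definitions

### 3.1 Problem Setting

The data are distinct points $a_1,\dots,a_n\in\mathbb R^d$, $n\ge2$, with positive weights $\pi_i$ summing to one. We center them so that $\sum_i\pi_ia_i=0$. Let $r$ be the dimension of their span and $R=\max_i|a_i|$.

For a sample $x_1,\dots,x_B$, exemplar-based clustering solves
$$\max_{q}\ \frac1B\sum_{i=1}^B\log\sum_{j=1}^Bq_j\,e^{-|x_i-x_j|^2/2\sigma^2}\tag{1}$$
over probability vectors $q$. In our sample a proportion $\alpha\in(0,1)$ consists of copies of the data with added $\mathcal N(0,t\sigma^2I)$ noise, $t>0$. The rest are originals. We work in the limit of many copies and return to (1) in Section 4.4.

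Put $\varepsilon=1/\sigma$ and measure lengths in bandwidths. The augmented data have law
$$Q=(1-\alpha)P+\alpha\,P*\mathcal N(0,tI),\qquad P=\sum_i\pi_i\delta_{\varepsilon a_i}.$$
Up to an additive constant, the objective is
$$\mathcal L(G)=\int\log F_G\,dQ,\qquad F_G(x)=\int e^{x\cdot\theta-|\theta|^2/2}\,dG(\theta).\tag{2}$$
It has a unique maximizer $\hat G$ among probability measures (Lemma A.1). The **centroids** are the points of $\operatorname{supp}\hat G$. We write $K(\sigma,t)\le\infty$ for their number.

### 3.2 Definitions and Notations

**Notation.** $\phi_k$ is the standard Gaussian density on $\mathbb R^k$, $\phi=\phi_1$, and $\bar\Phi$ is the upper tail of $\phi$. Positive constants $c,C$ depend only on the data and $\alpha$. Asymptotic statements refer to $\sigma\to\infty$.

**Definition 3.1 (Critical Surface).** For $y$ in the span of the data, let
$$m(y)=\alpha\sum_i\pi_ie^{a_i\cdot y},\qquad \Sigma=\{y:m(y)=1\},\qquad\rho=\min_{y\in\Sigma}|y|.$$
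The surface $\Sigma$ bounds a compact, strictly convex body with the origin in its interior.

**Definition 3.2 (Regular Proportion).** Let $r\ge2$, and let $y^*\in\Sigma$ have norm $\rho$. Let $N$ be the restriction of the quadratic form $\rho\,\nabla^2m(y^*)/|\nabla m(y^*)|$ to the tangent space of $\Sigma$ at $y^*$. Since $y^*$ is a nearest point, $0\prec N\preceq I$. We call $\alpha$ *regular* if $N\prec I$ for at least one such $y^*$.

## 4. Noise Transformation – Analytical Insights

The analysis has two parts, for collinear and for non-collinear data. We first record a fact that holds for both. All proofs are in Appendix A.

**Theorem 4.1 (Unmatched Noise).** If $t>1$, then $K(\sigma,t)=\infty$. If $t\le1-R^2/\sigma^2$, then $\hat G=\delta_0$.

Noise wider than the kernel thus always creates infinitely many clusters, and the question concerns $t\le1$.

### 4.1 Collinear Data Settings

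**Theorem 4.2 (Collinear Bound).** If $r=1$, then $K(\sigma,t)\le2n$ for all $\sigma>0$ and $t\le1$.

The bound cannot be replaced by $n$. By symmetry and Theorem 4.3 below, two equally weighted points can give at least three clusters.

### 4.2 Non-Collinear Data Settings

**Assumption 1 (Matched Noise).** $t=1$.

At this noise level the noisy copies alone would return exactly $\hat G=P$, because their law is the mixture with mixing measure $P$. The next theorem describes the effect of keeping the originals. It also holds for $r=1$.

**Theorem 4.3 (Location and Weight).** Under Assumption 1 and for large $\sigma$, exactly one centroid lies within $e^{-c\sigma^2}$ of the origin. The other centroids $\theta$ satisfy $\operatorname{dist}(\theta/\sigma,\Sigma)=o(1)$ uniformly. Their total weight is $\exp(-(\rho^2/2+o(1))\sigma^2)$.

In the original units the new centroids lie near $\sigma^2\Sigma$, far outside the convex hull of the data.

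**Lemma 4.1.** For every data set with $r\ge2$, the non-regular proportions have no accumulation point in $(0,1)$.

**Theorem 4.4 (Polynomially Many Clusters).** Let $r\ge2$ and let Assumption 1 hold. For large $\sigma$,
$$K(\sigma,1)\ \ge\ \begin{cases}c\,(\sigma/\log^4\sigma)^{r-1}&\text{if $\alpha$ is regular,}\\[2pt] c\,(\sigma/\log\sigma)^{1/4}&\text{otherwise.}\end{cases}$$
If $\alpha$ is regular, then for every fixed $b>0$ the largest number of centroids that are pairwise at least $b$ bandwidths apart also tends to infinity.

Informally, the central cluster underfits the tail of the augmented data beyond $\sigma\Sigma$. A continuous layer of centroids along that surface repairs the fit with very high accuracy. The optimum must do at least as well, and a small number of atoms cannot.

**Corollary 4.1 (Dichotomy).** For every data set and every $\alpha\in(0,1)$, the supremum of $K(\sigma,t)$ over $\sigma>0$ and $t\le1$ is finite if and only if the data are collinear.

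### 4.3 Three-Point Example

Give equal weights to the vertices of an equilateral triangle inscribed in the unit circle. In polar coordinates,
$$m(\varrho,\vartheta)=\alpha\Big(I_0(\varrho)+2\sum_{j\ge1}I_{3j}(\varrho)\cos3j\vartheta\Big),$$
where $I_j>0$ are the modified Bessel functions. The nearest points of $\Sigma$ lie in the vertex directions. There $\partial_\vartheta^2m<0$, which is the condition $N\prec I$. So every $\alpha$ is regular and $K(\sigma,1)\ge c\sigma/\log^4\sigma$. For $\alpha=1/2$, the distance $\rho\approx1.63$ solves $e^\rho+2e^{-\rho/2}=6$.

### 4.4 Effect on Finite Samples

**Corollary 4.2.** Fix $\sigma$ and $t$. Suppose that the empirical laws of the rescaled samples converge to $Q$, weakly and in second moment. Then any optimizers of (1), rescaled, converge weakly to $\hat G$. The lower limit of their number of clusters is at least $K(\sigma,t)$. Also, $\liminf_{t\uparrow1}K(\sigma,t)\ge K(\sigma,1)$.

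The hypothesis holds almost surely, with $\alpha=1/2$, when points are drawn independently from the data and each receives one noisy copy. The last statement shows that Corollary 4.1 remains true with $t<1$ in place of $t\le1$.

## 5. Conclusion

For noise no wider than the kernel, the number of clusters is bounded exactly when the data lie on a line. For all other data, widening the kernel and the noise together creates polynomially many clusters.

We prove no upper bound on $K(\sigma,1)$ for $r\ge2$, and we do not claim that the exponent $r-1$ is optimal. The new clusters also have exponentially small weight. The results therefore describe the exact optimum and very large samples, and a fixed weight threshold would remove these clusters for large $\sigma$.

## A. Theoretical Analysis

### A.1 Preliminaries

For a nonzero finite measure $G$, write $|G|$ for its mass and put
$$D_G(\theta)=\int\frac{e^{x\cdot\theta-|\theta|^2/2}}{F_G(x)}\,dQ(x).$$
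We abbreviate $F=F_{\hat G}$, $D=D_{\hat G}$ and $D_0=D_{\delta_0}$. The first two parts of the next lemma are standard.

**Lemma A.1.**

1. The maximizer $\hat G$ exists, is unique, and is characterized by $D\le1$. The function $D$ is real analytic and equals $1$ at every centroid.
2. $\int f\,d\hat G\le\int f\,dQ$ for every convex $f$. In particular $\hat G$ has mean zero.
3. If $t\le1$, then $\hat G$ is the optimizer of the same problem posed in the span of the data.

*Proof.* (1) Sub-probability measures form a vaguely compact set. Since $\log F_G(x)\le|x|^2/2$, Fatou's lemma makes $\mathcal L$ upper semicontinuous on this set. A maximizer therefore exists, and it has mass one. Strict concavity of the logarithm determines $F$ almost everywhere, and $F$ determines $\hat G$.

Differentiating toward $\delta_\theta$, by monotone convergence, gives $D(\theta)\le1$. The converse follows from $\mathcal L(G')-\mathcal L(G)\le\int D_G\,dG'-1$. The function $e^{|\theta|^2/2}D$ is an everywhere finite Laplace transform, so it is analytic. Finally, $\int D\,d\hat G=1$ forces $D=1$ on the support.

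(2) Let $(X,\Theta)$ have law $e^{x\cdot\theta-|\theta|^2/2}F(x)^{-1}Q(dx)\hat G(d\theta)$. Its marginals are $Q$ and $\hat G$, and $\mathbb E[X-\Theta\mid\Theta]=\nabla D(\Theta)=0$. Apply Jensen's inequality.

(3) Let $G$ be optimal in the span. Adding an orthogonal vector $\theta'$ to $\theta$ multiplies the original part of $D_G(\theta)$ by $e^{-|\theta'|^2/2}$ and the noisy part by $e^{-(1-t)|\theta'|^2/2}$. Hence $D_G\le1$ on $\mathbb R^d$. ∎

When $t\le1$ we therefore assume $d=r$.

#### A.1.1 Proof of Theorem 4.1

Let $t>1$. If $\hat G$ had bounded support, then $F(x)\le e^{b|x|}$ for some $b$. Integrating over one noisy component gives $D(\theta)\ge\exp((t-1)|\theta|^2/2-O(1+|\theta|))$. This contradicts $D\le1$.

For the second claim, Hoeffding's lemma gives
$$D_0(\theta)\le e^{R^2\varepsilon^2|\theta|^2/2}\Big[(1-\alpha)e^{-|\theta|^2/2}+\alpha e^{-(1-t)|\theta|^2/2}\Big].\tag{3}$$
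This is at most $1$ when $R^2\varepsilon^2\le1-t$. ∎

#### A.1.2 Proof of Corollary 4.2

Write the objective as $\int\log(G*\phi_d)\,dQ_B$, where $Q_B$ is the empirical law. Let the optimizers converge vaguely to $G'$ along a subsequence. Their mixture densities are bounded above and converge locally uniformly. So the upper limit of the optimal values is at most $\int\log(G'*\phi_d)\,dQ$.

Now push $\hat G$ forward to the nearest sample points, obtaining $G_B$. The samples become dense, so $G_B\to\hat G$ weakly. Hence $|\log(G_B*\phi_d)(x)|\le C(1+|x|^2)$, and the values of $G_B$ converge to that of $\hat G$.

By uniqueness, $G'=\hat G$. Support size is lower semicontinuous under weak convergence. The same argument, with $\hat G$ itself as the competitor, handles $t\uparrow1$. ∎

### A.2 Collinear Proofs

#### A.2.1 Proof of Theorem 4.2

We use the variation diminishing property of the Gaussian kernel (Karlin, 1968). Suppose that $\mathbb R$ splits into $j+1$ intervals, possibly single points, on each of which a signed measure has constant sign. Then its convolution with a Gaussian, if absolutely convergent, changes sign at most $j$ times.

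Let $f=\hat G*\phi$ and $0<b<1$. Since $t\le1$,
$$Q-bf\,dx=(1-\alpha)P+\mathcal N(0,t)*\big[\alpha P-b\,\hat G*\mathcal N(0,1-t)\big].$$
The bracket is nonpositive away from $n$ points, so its convolution changes sign at most $2n$ times. Adding $(1-\alpha)P$ raises this to at most $4n$. Dividing by $f$ and convolving with $\phi$ shows that $D-b$ changes sign at most $4n$ times.

The analytic function $D$ is not identically $1$. Otherwise uniqueness of Laplace transforms would give $Q=f\,dx$, whereas $Q$ has atoms. Given any $j$ centroids, we can thus find points with $D<1$ between them and on both sides. For $b$ close to $1$, the function $D-b$ then changes sign at least $2j$ times. So $j\le2n$. ∎

### A.3 Non-Collinear Proofs

From now on $t=1$, $\sigma$ is large, $\ell=\log\sigma$, and $Z\sim\mathcal N(0,I_d)$. A quantity is *negligible* if it is $O(e^{-c\sigma^2})$. The noisy part of $Q$ has density $M\phi_d$, where
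$$M(x)=\alpha\sum_i\pi_ie^{\varepsilon a_i\cdot x-\varepsilon^2|a_i|^2/2},\qquad \mathbb E\,M(\theta+Z)=m(\varepsilon\theta).$$
Its contribution to $D_G(\theta)$ is $\mathbb E[(M/F_G)(\theta+Z)]$. Applying Lemma A.1(2) to $(|\theta|-\varrho+1)_+$ gives
$$\hat G(|\theta|\ge\varrho)\le e^{-\varrho^2/2+C\varrho}\qquad(\varrho\ge1).\tag{4}$$

#### A.3.1 Proof of Theorem 4.3

*Two kinds of centroids.* By (3), there is $c_0>0$ such that $D_0(\theta)\le1-c\min(1,|\theta|^2)$ for $|\theta|\le c_0\sigma$. Also $D_0(\theta)\le e^{R\varepsilon|\theta|}$ everywhere, and
$$\int(D_0-1)\,d\hat G=\int(F-1)\,dQ\ge\mathcal L(\hat G)\ge\mathcal L(\delta_0)=0.$$
Together with (4), these show that $S=\int|\theta|^2d\hat G$ is negligible.

Jensen's inequality gives $F\ge e^{-S/2}$, so $D_0\ge e^{-S/2}$ at every centroid. Each centroid therefore either has negligible norm or satisfies
$$m(\varepsilon\theta)\ge1-e^{-c\sigma^2}.\tag{5}$$
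Call the latter centroids *outer*.

By dominated convergence, $D\to(1-\alpha)e^{-|\theta|^2/2}+\alpha$ in $C^2$ near $0$. So $D$ is strictly concave there, and there is exactly one central centroid. By (4) and (5), the outer weight is at most $e^{-\rho^2\sigma^2/2+C\sigma}$.

Let $T_o$ be the outer contribution to $F$. It is log-convex, and $T_o(x)$ is at most $e^{|x|^2/2}$ times the outer weight. In particular it is negligible for $|x|\le\rho\sigma/2$. For $|x|=O(\sigma)$, the difference $F-T_o$ equals $1$ up to a negligible error.

*Location.* Fix $\gamma\in(0,1)$. Suppose that a centroid has the form $\theta=\sigma by$ with $y\in\Sigma$ and $b\ge1+2\gamma$. Then $\mathbb E[(M/F)(\theta+Z)]\ge1/2$, and the event $|Z|>C\sqrt b$ contributes at most $1/4$. So some $x$ with $|x-\theta|\le C\sqrt b$ has $T_o(x)\le e^{Cb}$.

Put $\mu=(1+\gamma)/b\le1-\gamma/3$. By log-convexity, $T_o=o(1)$ on the ball of radius $\gamma\rho\sigma/6$ around $\mu x$. Since $|\mu x-\mu\theta|=O(1)$,
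$$D(\mu\theta)\ge m((1+\gamma)y)-o(1)\ge1+\gamma(1-\alpha)-o(1)>1.$$
This contradiction and (5) prove the location claim.

*Weight.* We claim that
$$\text{for each }y\in\Sigma\text{ there is }x\text{ with }|x-\sigma y|\le2\ell\text{ and }T_o(x)\ge\tfrac12(1-\alpha)\varepsilon.\tag{6}$$
Otherwise $m((1+\varepsilon)y)\ge1+(1-\alpha)\varepsilon$ would give $D((\sigma+1)y)>1$. Taking $|y|=\rho$ in (6) shows that the outer weight is at least $c\varepsilon e^{-(\rho\sigma+2\ell)^2/2}$. ∎

#### A.3.2 Proof of Lemma 4.1

We use the theorem of Ax (1971). If $f_1,\dots,f_p$, $p\ge1$, are $\mathbb Q$-linearly independent power series in one variable without constant terms, then $\mathbb C(f_1,\dots,f_p,e^{f_1},\dots,e^{f_p})$ has transcendence degree at least $p+1$ over $\mathbb C$.

Let $\Pi$ be the projection onto $\nabla m(y)^\perp$. Let $\mathcal Z$ be the set of $y\ne0$ with
$$y=|y|\frac{\nabla m}{|\nabla m|},\qquad\det\big(|\nabla m|\,I-|y|\,\Pi\,\nabla^2m\,\Pi\big)=0.$$
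This is a real analytic subset of $\mathbb R^d\setminus\{0\}$, and it does not depend on $\alpha$. If it is not discrete, the curve selection lemma gives a nonconstant analytic arc $y(\tau)$ in it.

Let $\mathbb K$ be the field generated over $\mathbb C$ by the functions $e^{a_i\cdot y(\tau)}$. The determinant is a polynomial in $|y|$ with nonzero constant term and with coefficients algebraic over $\mathbb K$. So $|y|$ is algebraic over $\mathbb K$. By the first equation, so are the coordinates of $y$.

Choose a $\mathbb Q$-basis $f_1,\dots,f_p$ among the functions $a_i\cdot(y(\tau)-y(0))$. Here $p\ge1$ because the data span $\mathbb R^d$. Then $\mathbb K$, and hence each $f_j$, is algebraic over $\mathbb C(e^{f_1},\dots,e^{f_p})$. This contradicts Ax's theorem, so $\mathcal Z$ is discrete.

Every non-regular $\alpha$ lies in the image of $\mathcal Z$ under $y\mapsto(\sum_i\pi_ie^{a_i\cdot y})^{-1}$. This map is proper from $\mathbb R^d\setminus\{0\}$ to $(0,1)$, which proves the lemma. ∎

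#### A.3.3 Proof of Theorem 4.4 for non-regular proportions

Put $k=d-1$ and rotate so that $y^*=\rho e_d$. Near $y^*$, the surface $\Sigma$ is the graph of an analytic function $\psi$ with
$$\psi(z)=\rho-\frac{z^\top Nz}{2\rho}+O(|z|^3),\qquad|(z,\psi(z))|^2=\rho^2+z^\top(I-N)z+O(|z|^3).\tag{7}$$

We may assume $K\le\sigma$. Given $y\in\Sigma$, take $x$ from (6). Some outer atom $\theta$ then satisfies $\hat G\{\theta\}e^{x\cdot\theta-|\theta|^2/2}\ge c\varepsilon^2$. By (4), $(x-\theta)\cdot\theta\ge-C|\theta|$.

For $\eta=\varepsilon\theta$ this gives $(y-\eta)\cdot\eta\ge-C\varepsilon\ell|\eta|$, so $|\eta|=O(1)$. Using (5),
$$|y-\eta|^2=|y|^2-|\eta|^2-2(y-\eta)\cdot\eta\le|y|^2-\rho^2+C\varepsilon\ell.$$

Let $z$ run along a null direction of $I-N$. The quadratic term of $|(z,\psi(z))|^2$ vanishes, and so does the cubic term because $y^*$ is a minimum. Thus $|y|^2-\rho^2\le\varepsilon\ell$ on an arc of $\Sigma$ of diameter $c(\varepsilon\ell)^{1/4}$. This arc is covered by $K$ balls of radius $C(\varepsilon\ell)^{1/2}$. Hence $K\ge c(\varepsilon\ell)^{-1/4}$. ∎

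#### A.3.4 A continuous layer that is almost stationary

Now assume $0\prec N\prec I$, and keep the coordinates of (7). For small $w\in\mathbb R^k$, the ray from the origin in the direction $(-\nabla\psi(w),1)$ meets $\Sigma$ at a point
$$\kappa(w)\,(-\nabla\psi(w),1)=(s(w),\psi(s(w))).$$
The functions $\kappa$ and $s$ are analytic, with $\kappa(0)=\rho$ and $s(w)=Nw+O(|w|^2)$. Regularity gives $|s(w)|\le|w|$ for small complex $w$. Define
$$X(z,h)=\sigma(z,\psi(z))+he_d,\qquad\beta(z)=\partial_dm(z,\psi(z)),\qquad\nu=(1+\nabla\psi\cdot\nabla\psi)^{1/2}.$$
Dot products of complex vectors are bilinear. Note that $\beta(0)>0$. Define $\Lambda_0\sim\sqrt{2\ell}$ by $\phi(\Lambda_0)=\varepsilon\beta(0)$, and put $A=\sigma/\ell^3$.

We consider functions $g,\lambda$ with
$$|g|+|\nabla g|+|\lambda-\Lambda_0|+|\nabla\lambda|\le C/\Lambda_0.\tag{8}$$
Put $\theta(w)=X(s(w),g(s(w)))$ and $Y(w)=X(w,\lambda(w))$. Let $\Gamma$ be the image under $w\mapsto\theta(w)$ of the measure
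$$\sigma^k\exp\big(|\theta(w)|^2/2-Y(w)\cdot\theta(w)\big)\,dw\quad\text{on }\{|w|<3/(4\ell)\}.$$
Write
$$T(x)=F_\Gamma(x)=\sigma^k\!\int e^{(x-Y(w))\cdot\theta(w)}\,dw,\qquad V(z,h)=\mathbb E\Big[\frac M{1+T}\big(X(z,h)+Z\big)\Big].$$

**Lemma A.2.** There are real analytic $g,\lambda$ satisfying (8) such that, for real $|z|<1/(2\ell)$,
$$V(z,g(z))\ge1-Ce^{-A},\qquad V(z,h)\le1+Ce^{-A}\quad(-1\le h\le\sigma/\ell).$$

*Proof.* We solve $V=1$ and $\partial_hV=0$ at $h=g(z)$, up to exponentially small errors.

**Step 1: unknowns.** Let $B(\varrho)\subset\mathbb C^k$ be the centered ball of radius $\varrho\le1/\ell$. For holomorphic $u=(u_1,u_2)$ put $\|u\|_\varrho=\sup_{B(\varrho)}(|u|+|\nabla u|)$. When $\|u\|_\varrho\le1/\ell$, define $\Lambda$ near $\Lambda_0$, and then $g$ and $\lambda$, by
$$\phi(\Lambda)=\varepsilon\beta\nu(1+u_1),\qquad g=\frac{\bar\Phi(\Lambda)}{\varepsilon\beta}-u_2,\qquad\lambda=g+\nu\Lambda.\tag{9}$$
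Equivalently,
$$\Lambda^2=\Lambda_0^2-2\log\frac{\beta\nu(1+u_1)}{\beta(0)},\qquad g=\nu(1+u_1)\int_0^\infty e^{-\Lambda\xi-\xi^2/2}\,d\xi-u_2.$$
Since $\nu=1+O(\ell^{-2})$ and $\nabla\nu=O(1/\ell)$, the bounds (8) hold on $B(\varrho)$. All estimates in Steps 2 and 3 are uniform in $u$ and $\varrho$.

**Step 2: the function $T$.** Let $x=X(z,\lambda(z)+\varepsilon b)$ and $w=z+\varepsilon v$. Here $z,w\in B(\varrho)$, the variables $v,b$ are real, and $|b|\le\sigma/\ell$. With $\tilde g=g(s(w))$,
$$\begin{aligned}(x-Y(w))\cdot\theta(w)={}&\sigma^2\kappa(w)\big[\psi(z)-\psi(w)-\nabla\psi(w)\cdot(z-w)\big]+\sigma\tilde g\,[\psi(z)-\psi(w)]\\&+(\kappa(w)+\varepsilon\tilde g)\big[b+\sigma(\lambda(z)-\lambda(w))\big]\\={}&-\tfrac12v^\top Nv+\kappa(z)b+o(1)(1+|v|^2).\end{aligned}\tag{10}$$
The last line uses (7), (8) and $\varepsilon|b|\le1/\ell$.

For $\ell^2\le L<\sigma\varrho/2$, let $T_L(z,b)$ be the integral of the exponential of (10) over $|v|\le L$. Then
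$$T_L=(c_1+o(1))e^{\kappa(z)b},\qquad c_1=\int e^{-v^\top Nv/2}dv.$$
For bounded $b$ this is close to a positive number. For large $|b|$ its modulus is below $1/2$ or above $2$. Hence $|1+T_L|\ge c(1+|T_L|)$.

It follows that $J_L=\big(\frac{T_L}{1+T_L}-\mathbf 1_{b>0}\big)\mathbf 1_{|b|\le L}$ is holomorphic in $z$ and in $u$. The Gaussian decay in (10) gives, for $L\le L'$,
$$|J_L|\le Ce^{-\rho|b|/2},\qquad\int|J_L-J_{L'}|\,db\le Ce^{-cL}.\tag{11}$$

**Step 3: the function $V$.** We have $V=m(\varepsilon X(z,h))-W$, where $W=\mathbb E\big[\frac{MT}{1+T}(X(z,h)+Z)\big]$. For $z\in B(\varrho-2\varepsilon L)$ and complex $|h|\le2$, define the truncated version
$$\begin{aligned}W_L(z,h)=\int_{|v|\le L}\int_{\mathbb R}&\phi_k(v)\,\phi\big(\lambda(w)+\xi-h+\sigma[\psi(w)-\psi(z)]\big)\\&\times M\big(X(w,\lambda(w)+\xi)\big)\big[\mathbf 1_{\xi>0}+J_L(w,\sigma\xi)\big]\,d\xi\,dv,\end{aligned}$$
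where $w=z+\varepsilon v$. Only $\xi\ge-1/\ell$ contributes. Put $\Lambda'=\Lambda_0-\operatorname{Re}h$. We use four estimates.

- The argument of $\phi$ differs from $\lambda(z)+\xi-h+\nabla\psi(z)\cdot v$ by $O(\varepsilon(1+|v|^2))$.
- On the segment between these two values, the argument is $\Lambda_0-h+\xi+O((1+|v|)/\Lambda_0)$. There $|\phi|\le C\phi(\Lambda')e^{-\Lambda'|\xi|+|v|^2/8}$. The same bound holds for $|\phi'|$ with an extra factor $C(\Lambda_0+|\xi|+|v|)$.
- Since $m(w,\psi(w))=1$, we have $|M-1|\le C\varepsilon(\Lambda_0+|\xi|)e^{C\varepsilon|\xi|}$.
- By (11), $\int|J_L(w,\sigma\xi)|\,d\xi\le C\varepsilon$.

Drop $J_L$, replace $M$ by $1$, simplify the argument as in the first item, and remove the cutoff in $v$. Each operation costs $O(\varepsilon\phi(\Lambda'))$, because integration against $e^{-\Lambda'|\xi|}$ gains a factor $1/\Lambda_0$. The remaining Gaussian integral is $\bar\Phi((\lambda(z)-h)/\nu(z))$. Cauchy's estimate on discs of radius $1/\Lambda_0$ now gives
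$$\Big|\partial_h^j\Big[W_L-\bar\Phi\Big(\frac{\lambda-h}\nu\Big)\Big]\Big|\le C\varepsilon\Lambda_0^j\,\phi(\Lambda')\qquad(|h|\le1,\ j\le2).\tag{12}$$
The same bounds and (11) give $|\partial_h^j(W_L-W_{L'})|\le Ce^{-cL}$.

Let $V_L=m(\varepsilon X(z,h))-W_L$. Define $\mathcal E_L$ by
$$\frac1{\varepsilon\beta}\big(-\partial_hV_L,\ 1-V_L\big)\Big|_{h=g(z)}=u+\mathcal E_L(u).$$
We have $m(\varepsilon X(z,h))=1+\varepsilon\beta h+O(\varepsilon^2)$ for $|h|\le2$, and $\phi(\Lambda')=O(\varepsilon)$ at $h=g(z)$. So (9) and (12) yield, on the respective domains,
$$|\mathcal E_L(u)|\le C\varepsilon\Lambda_0,\qquad|\mathcal E_L(u)-\mathcal E_{L'}(u)|\le C\sigma e^{-cL}.\tag{13}$$

**Step 4: iteration.** Put $\tau=3\varepsilon\ell^2$. Let $\mathcal D_1=\mathcal E_{\ell^2}$ and $\mathcal D_i=\mathcal E_{i\ell^2}-\mathcal E_{(i-1)\ell^2}$ for $i\ge2$. By (13) and Cauchy's estimate in $z$,
$$\|\mathcal D_i(u)\|_{\varrho-i\tau}\le q^i/\ell\quad\text{whenever }\|u\|_\varrho\le1/\ell,\qquad q=C\ell^{-1/2}.$$
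Each $\mathcal D_i$ is holomorphic in $u$. By Cauchy's estimate in $u$, it is $2q^i$-Lipschitz between these norms on $\{\|u\|_\varrho\le1/(2\ell)\}$.

Set $u^{(0)}=0$ and
$$u^{(j)}=-\sum_{i=1}^j\mathcal D_i(u^{(j-i)})\quad\text{on }B(1/\ell-j\tau).$$
Every iterate has norm at most $2q/\ell<1/(2\ell)$ and is real at real points. The numbers $E_j=\ell\,\|u^{(j)}-u^{(j-1)}\|_{1/\ell-j\tau}$ satisfy
$$E_j\le q^j+2\sum_{i=1}^{j-1}q^iE_{j-i}.$$
By induction, $E_j\le(3q)^j$.

Take $j=\lfloor A/12\rfloor$, $L=j\ell^2$ and $u=u^{(j)}$. Then $u$ is defined on $B(3/(4\ell))$. Since $q\to0$, on $B(1/(2\ell))$ we have
$$|u+\mathcal E_L(u)|=\Big|\sum_{i=1}^j\big[\mathcal D_i(u^{(j)})-\mathcal D_i(u^{(j-i)})\big]\Big|\le C(3q)^j\le e^{-A}.$$

**Step 5: removing the truncation.** Build $\Gamma$ from this $u$, and let $|z|<1/(2\ell)$ be real. Since $2\varepsilon L\le1/(6\ell)$, all the truncated integrals stay inside the parameter domain of $\Gamma$.

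By (10), $T_L$ approximates $T$ with relative error $O(e^{-cL^2})$ for $|b|\le L$. For all real $b$ we have $\partial_b\log T\ge\rho/2$, and hence $|T/(1+T)-\mathbf 1_{b>0}|\le Ce^{-\rho|b|/2}$. The region $|v|>L$ contributes only a Gaussian tail to $W$. Therefore $W-W_L$ and its first two $h$-derivatives are $O(e^{-cL})$ on $[-1,1]$. As $L\asymp A\ell^2$,
$$|V-1|+|\partial_hV|\le Ce^{-A}\quad\text{at }h=g(z).$$

For $|h|\le1$, (12) gives $\partial_h^2W\ge c\Lambda_0\phi(\Lambda_0+1)=\varepsilon^{1+o(1)}$, while $\partial_h^2\,m(\varepsilon X)=O(\varepsilon^2)$. So $V$ is concave on $[-1,1]$ and lies below its tangent at $g(z)$. This proves the upper bound for $|h|\le1$.

For $1\le h\le\sigma/\ell$, restrict the integral for $W$ to $|v|\le1$ and $0\le\xi\le\sigma$. There $MT/(1+T)\ge c$, so $W\ge c\,\bar\Phi(\Lambda_0-h+\tfrac12)$. For $h\le2\Lambda_0$ this is at least $c\varepsilon e^{\Lambda_0/2}/\Lambda_0$, and for larger $h$ it is at least $c$. In both ranges it exceeds $m(\varepsilon X)-1$, which is at most $C\varepsilon h$. Hence $V\le1$. ∎

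#### A.3.5 Proof of Theorem 4.4 for regular proportions

We replace the part of $\hat G$ near $\sigma y^*$ by $\Gamma$ and show that the mixture barely changes.

**Step 1: localization.** Let $U$ be a small fixed ball around $y^*$, and let $G_1$ be the restriction of $\hat G$ to $\sigma U$. Put
$$T_1=F_{G_1},\qquad F_0=F-T_1,\qquad F^*=F_0+T,\qquad D^*=D_{\hat G-G_1+\Gamma}.$$
The central atom gives $F_0(x)\ge\frac12e^{-\varepsilon|x|}$, so $D^*\le C$ on $\sigma U$.

For $y\in U$, the outer centroids outside $\sigma U$ contribute at most
$$\exp\big(\tfrac12\sigma^2[\,|y|^2-\operatorname{dist}(y,U^c)^2-\rho^2\,]+C\sigma\big)$$
to $F_0(\sigma y)$. Hence $F_0-1$ is negligible on $\sigma U'$, for a smaller fixed ball $U'$ around $y^*$.

Define the *core* $\mathcal C=\{\theta:|\varepsilon\theta-y^*|<1/(2\ell)\}$. On the core, up to negligible errors,
$$D^*(X(z,h))=V(z,h),\qquad D(\theta)=\mathbb E\Big[\frac M{1+T_1}(\theta+Z)\Big].\tag{14}$$
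Differentiating the Gaussian kernel shows that the errors in the gradients are negligible too.

Put $Y_0=Y(0)$. In the variable $v=\sigma w$, the logarithm of the density of $\Gamma$ is
$$\tfrac12|\theta(w)-Y_0|^2-\tfrac12|Y_0|^2+(Y_0-Y(w))\cdot\theta(w).$$
The first $k$ coordinates of $\theta(w)-Y_0$ are $(N+o(1))v$, and the last is $-\Lambda_0+O(1/\Lambda_0+|v|/\ell)$. By (10), the logarithm therefore equals
$$\tfrac12\Lambda_0^2-\tfrac12|Y_0|^2-\tfrac12v^\top(N-N^2)v+O(1)+o(1)|v|^2.$$
Since $N-N^2\succ0$,
$$|\Gamma|\asymp\sigma\phi_d(Y_0)=e^{-\rho^2\sigma^2/2+O(\sigma\Lambda_0)},\qquad\Gamma(\mathcal C^c)\le e^{-A}|\Gamma|.\tag{15}$$

By (5) and (7), centroids in $\sigma U\setminus\mathcal C$ have norm at least $\sigma(\rho+c/\ell^2)$. As $\sigma^2/\ell^2\gg\sigma\Lambda_0$, the bound (4) gives $G_1(\mathcal C^c)\le e^{-A}|\Gamma|$.

**Step 2: comparison.** By Fubini's theorem,
$$\Delta:=\int\frac{(T_1-T)^2}{FF^*}\,dQ=\int(D^*-D)\,d(G_1-\Gamma).$$
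We know that $D=1$ on $\operatorname{supp}G_1$ and $D\le1$ everywhere. By (5), each centroid in the core has the form $X(z,h)$ with $|z|<1/(2\ell)$ and $-1\le h\le\sigma/\ell$. Lemma A.2 and Step 1 thus give
$$\Delta\le Ce^{-A}\big(G_1(\mathcal C)+|\Gamma|\big).\tag{16}$$

We next bound $G_1(\mathcal C)$. At a centroid $\theta\in\mathcal C$ we have $\partial_dD(\theta)=0$. By (14), up to a negligible error,
$$\mathbb E\Big[\frac{M\,\partial_dT_1}{(1+T_1)^2}(\theta+Z)\Big]=\mathbb E\Big[\frac{\partial_dM}{1+T_1}(\theta+Z)\Big].$$
The right side is at least $c\varepsilon$, because $\partial_dM\ge c\varepsilon M$ on $\sigma U'$ and $D(\theta)=1$. Since $|\partial_dT_1|\le C\sigma T_1$, it follows that $\mathbb E[(MT_1/F^2)(\theta+Z)]\ge c\varepsilon^2$.

Integrate this over $\theta\in\mathcal C$ against $G_1$, using $\int\phi_d(x-\theta)\,dG_1(\theta)=\phi_d(x)T_1(x)$. This gives the first inequality in
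$$c\varepsilon^2G_1(\mathcal C)\le\int\Big(\frac{T_1}F\Big)^2dQ\le2\int\frac T{F^*}\,dQ+2\Delta\le C|\Gamma|+2\Delta.$$
The second inequality uses $\frac{T_1}F-\frac T{F^*}=\frac{F_0(T_1-T)}{FF^*}$ and $F_0^2\le FF^*$. The third uses $\int (T/F^*)\,dQ=\int D^*d\Gamma$. Substituting into (16), absorbing the term in $\Delta$, and using (15), we obtain
$$\Delta\le C\sigma^3e^{-A}\phi_d(Y_0).\tag{17}$$

**Step 3: restriction to a slice.** Consider $x=Y_0+(v,\varepsilon b)$ with $v\in[-1,1]^k$ and $b\in[0,1]$. There the density of $Q$ is at least $c\phi_d(Y_0)$. The substitution $\zeta=\sigma s(w)$ and (10) give
$$T(x)=\int e^{v\cdot\zeta}\omega(\zeta)\,d\zeta,\qquad\omega(\zeta)=\frac{\exp\big(\rho b-\frac12\zeta^\top N^{-1}\zeta+o(1)(1+|\zeta|^2)\big)}{\det N}.\tag{18}$$
The domain of integration exhausts $\mathbb R^k$ as $\sigma\to\infty$. In particular $T(x)\le C$.

By (17), for some $b\in[0,1]$ the function $E=(T_1-T)^2/(1+T_1)$ has integral at most $C\sigma^4e^{-A}$ in $v$. Fix this $b$ and regard $T_1,T$ as functions of $v$. Since $|T_1-T|\le C(E+\sqrt E)$,
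$$\int_{[-1,1]^k}|T_1-T|\,dv\le e^{-A/3}.\tag{19}$$

**Step 4: counting.** Suppose $K<\infty$, and let $p$ be the least integer with $p^k>K$. On the slice, $T_1(v)$ is a combination of at most $K$ exponentials $e^{v\cdot\zeta_i}$. Choose a nonzero real polynomial $H$, of degree less than $p$ in each variable, that vanishes at all the points $e^{\zeta_i/2p}$. The exponential is taken coordinatewise.

Normalize $H$ so that the absolute values of its coefficients sum to $1$. Write $H(y)^2=\sum_jh_jy^j$, where $j\in\{0,\dots,2p-2\}^k$ and $|h_j|\le1$. By (19), some $v_0\in[0,1/(2p)]^k$ satisfies
$$\sum_j|T_1-T|(v_0+j/2p)\le(2p)^ke^{-A/3}.$$

The choice of $H$ gives $\sum_jh_jT_1(v_0+j/2p)=0$. On the other hand, (18) gives
$$\sum_jh_jT(v_0+j/2p)=\int H(e^{\zeta/2p})^2e^{v_0\cdot\zeta}\omega(\zeta)\,d\zeta\ge c\int_{[1,\,1+1/2p]^k}H(y)^2\,dy\ge(Cp)^{-Cp}.$$
For the last inequality, expand $H$ in products of the orthonormal Legendre polynomials of $[1,1+1/(2p)]$. Each such polynomial of degree less than $p$ has absolute coefficient sum at most $(Cp)^p$.

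Thus $(Cp)^{-Cp}\le(2p)^ke^{-A/3}$, which forces $p\ge cA/\log A$. Therefore
$$K\ge(p-1)^k\ge c\,(\sigma/\log^4\sigma)^{r-1}.$$

**Step 5: separation.** Along any sequence $\sigma\to\infty$, pass to a subsequence on which the slice parameter $b$ converges. By (18), $T$ converges uniformly on the cube to a positive multiple of $e^{v^\top Nv/2}$. By (19) and convexity, $T_1$ has the same limit in the interior of the cube.

The function $T_1$ is the Laplace transform of a positive measure carried by the first $k$ coordinates of the centroids. By the continuity theorem for Laplace transforms, this measure converges weakly to a multiple of $\mathcal N(0,N)$. So every fixed ball in $\mathbb R^k$ eventually contains the projection of a centroid. Choosing any number of well-separated balls proves the last claim. ∎

Corollary 4.1 follows from Theorems 4.2 and 4.4.
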